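# Aggregative Variational Inequalities: A Short Proof of Existence and Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the existence and uniqueness theorem of von Mouche and Szidarovszky for aggregative variational inequalities on $\mathbb{R}_+^n$ whose defining functions are continuous outside the origin. The proof maximises the aggregate over a set of subsolutions. Under single crossing in the own variable, each nonzero maximiser is a solution, and the boundary assumptions of the theorem provide such a maximiser. If single crossing also holds along rays, then there is no other nonzero solution. No backward reply or share functions are needed for this. We also recover their limit criterion and their equilibrium theorem for almost smooth sum-aggregative games, under the original or weaker hypotheses.

**Keywords** Variational inequality · Nonlinear complementarity problem · Subsolution · Single crossing · Sum-aggregative game

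**Mathematics Subject Classification** 90C33 · 91A10

## 1 Introduction

In many equilibrium problems the condition imposed on a variable involves only that variable and the sum of all variables. Cournot oligopolies and contests are standard examples. The basic questions for such problems are existence, semi-uniqueness (at most one solution) and uniqueness. Von Mouche and Szidarovszky [10] studied these questions for the *aggregative variational inequality*, which asks for an $\mathbf{e}\in\mathbb{R}_+^n$ with

$$\mathrm{AVI}:\qquad \sum_{i\in N} t_i(e_i,e_N)\,(x_i-e_i)\le 0\quad(\mathbf{x}\in\mathbb{R}_+^n). \tag{1}$$

Here $N:=\{1,\dots,n\}$ and $x_N:=\sum_{i\in N}x_i$. Their central result, [10, Theorem 3.4], gives existence and uniqueness of a nonzero solution under single crossing and boundary assumptions on the $t_i$. It leads to their equilibrium theorem for games, [10, Theorem 5.1].

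The proof in [10] uses the technique of Selten [6] and Szidarovszky [7], as do the closest earlier results, those of Cornes and Hartley [2, 3] and of Itaya and von Mouche [5]. One solves the $i$-th condition for $x_i$ as a function of the aggregate $y$ and determines the domain of this function. One then proves that the share $x_i/y$ is continuous and monotone, examines it at both ends of its domain, and looks for a $y$ at which the shares add up to one. In [10] this preparation occupies Sects. 3.6–3.8 and 4.3. The passage to games requires a further study of pseudo-concavity by means of second derivatives.

The present article replaces all this by the problem

$$\text{maximise } x_N \text{ on } S:=\{\mathbf{x}\in\mathbb{R}_+^n \mid x_i\,t_i(x_i,x_N)\ge 0\ \ (i\in N)\}. \tag{2}$$

Under the single crossing assumptions, a perturbation shows that a nonzero maximiser solves AVI (Theorem 2.2), and a comparison in one coordinate shows that a nonzero solution is the only maximiser (Theorem 2.1). Each argument takes one paragraph. Beyond elementary calculus in one variable, we only use that a continuous function on a non-empty compact set has a maximum. No result of [10] is used.

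Several ingredients come from earlier work. The assumptions and terminology are those of [10]. Crossing conditions along rays and along lines of constant aggregate go back to [2, 3]. Comparing two solutions in a well-chosen coordinate is a familiar device, see [1] and [10, Proposition 3.7]; we choose the coordinate by comparing shares. Finding a solution as an extremal subsolution is the idea of Perron's method and of the least element theory of complementarity problems [4, 9]. That theory needs a sign condition on the cross effects, which is not assumed here. Making all inequalities strict in order to contradict maximality is also the pattern of Wielandt's proof of the Perron–Frobenius theorem [11]. The contribution of this article is the choice of problem (2) and the resulting proof, for which we know of no earlier source.

The table shows what is proved. The results of [10] on computation and the local criterion [10, Theorem 4.4] are not considered.

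| Result in [10] | Proved here in | Hypotheses that are not needed |
|---|---|---|
| Theorem 3.3 | Theorem 2.1 | those on types and EC |
| Theorem 3.4 | Theorem 2.3 | RA1 and RA0 (for existence and compactness) |
| Theorems 4.1, 4.2 | Theorem 3.1 | DIFF, DIR′ and RA0 (for existence and compactness) |
| Theorem 4.3 | Theorems 2.4, 3.1 | differentiability, if LFH′ and RA hold |
| Theorem 5.1 | Theorem 4.1 | Assumption (e) |

Section 2 contains the proof of the central result. Section 3 treats the differentiable case and Sect. 4 treats games.

## 2 Maximisation Technique; Without Differentiability Assumptions

### 2.1 Setting

Let $n\ge2$ and

$$\Delta:=\{(x,y)\in\mathbb{R}_+^2\mid x\le y\},\qquad \Delta^+:=\Delta\setminus\{(0,0)\}.$$

Throughout the article each $t_i:\Delta\to\mathbb{R}$ is continuous on $\Delta^+$. Varying one coordinate at a time in (1) shows that $\mathbf{e}\in\mathbb{R}_+^n$ solves AVI if and only if

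$$t_i(e_i,e_N)\le 0,\ \text{ with equality if } e_i>0\qquad(i\in N). \tag{3}$$

We call the elements of the set $S$ in (2) *subsolutions*. By (3), the solutions are exactly the subsolutions $\mathbf{e}$ with $t_i(e_i,e_N)\le0$ for all $i$. The set $S$ is closed, since it contains $\mathbf{0}$ and the functions defining it are continuous at every other point.

### 2.2 AMSCFA-Property

**Definition 2.1** A real function $g$ on an interval has the *AMSCFA-property* (At Most Single Crossing From Above) if, for each zero $w$ of $g$, it is positive to the left of $w$ and negative to the right of $w$. ◇

If such a function is continuous, then for $u<v$

$$g(u)\le0\ \Rightarrow\ g(v)<0,\qquad\text{or equivalently}\qquad g(v)\ge0\ \Rightarrow\ g(u)>0. \tag{4}$$

Indeed, $g(u)\le0\le g(v)$ would give a zero $w\in[u,v]$. The case $w>u$ contradicts $g(u)\le0$, and the case $w=u$ contradicts $g(v)\ge0$. We shall use the property in the form (4).

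### 2.3 Assumptions

Each of the following assumptions, when made, is made for all $i\in N$.

- **LFH′.** For each $y>0$, the function $t_i(\cdot,y)$ has the AMSCFA-property on $[0,y]$.
- **RA.** For each $\mu\in\,]0,1]$, the function $\lambda\mapsto t_i(\mu\lambda,\lambda)$ has the AMSCFA-property on $]0,+\infty[$.
- **EC.** There is an $\bar x_i>0$ with $t_i(x,y)<0$ whenever $\bar x_i\le x\le y$.

An index $i$ is of

- *type $I^+$* if $t_i(y,y)>0$ for all small $y>0$;
- *type $I^-$* if $t_i(y,y)<0$ for all small $y>0$;
- *type $II^-$* if $t_i(0,y)<0$ for all large $y$.

**Lemma 2.1** *Suppose LFH′ and RA hold. Let $i\in N$ and let $(x,y),(x',y')\in\Delta^+$ satisfy $x<x'$, $y\le y'$ and $x/y\le x'/y'$. Then $t_i(x,y)\le0\Rightarrow t_i(x',y')<0$.* ◇

**Proof** Put $\mu:=x'/y'\in\,]0,1]$, so that $x\le\mu y$. Move from $(x,y)$ to $(\mu y,y)$, and from there to $(\mu y',y')=(x',y')$. A move of positive length turns a non-positive value of $t_i$ into a negative one, by LFH′ for the first move and by RA for the second. As $x<x'$, at least one move has positive length. □

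### 2.4 Semi-uniqueness, Existence and Uniqueness

**Theorem 2.1** *Suppose LFH′ and RA hold. If $\mathbf{e}$ is a nonzero solution of AVI, then $x_N<e_N$ for every $\mathbf{x}\in S\setminus\{\mathbf{e}\}$. In particular, AVI has at most one nonzero solution.* ◇

**Proof** Suppose $\mathbf{x}\in S\setminus\{\mathbf{e}\}$ and $\rho:=x_N/e_N\ge1$. The vectors $\mathbf{x}$ and $\rho\mathbf{e}$ have the same sum. If they differ, choose $i$ with $x_i>\rho e_i$. If they coincide, then $\rho>1$, and we choose $i$ with $e_i>0$. In both cases

$$e_i<x_i,\qquad e_N\le x_N,\qquad e_i/e_N\le x_i/x_N.$$

By (3) and Lemma 2.1, $t_i(x_i,x_N)<0$. As $x_i>0$, this contradicts $\mathbf{x}\in S$. The last statement follows because all solutions belong to $S$. □

**Theorem 2.2** *Suppose LFH′ holds.*

1. *Every nonzero maximiser of $x_N$ on $S$ solves AVI.*
2. *If EC holds, then $S$ is compact, and AVI has a nonzero solution if and only if $S\ne\{\mathbf{0}\}$.* ◇

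**Proof** 1. Let $\mathbf{e}$ be a maximiser with $y:=e_N>0$. If $\mathbf{e}$ is not a solution, then $t_j(e_j,y)>0$ for some $j$. For $\epsilon\in\,]0,1[$, define $\mathbf{z}$ by

$$z_j:=(1-\epsilon)e_j+\epsilon y,\qquad z_i:=(1-\epsilon)e_i\quad(i\ne j).$$

Then $z_N=y$. Fix $\epsilon$ so small that $t_j(z_j,y)>0$. If $i\ne j$ and $z_i>0$, then $z_i<e_i$ and $t_i(e_i,y)\ge0$, so LFH′ gives $t_i(z_i,y)>0$. Thus $t_i(z_i,z_N)>0$ for every $i$ with $z_i>0$. By continuity, $\lambda\mathbf{z}\in S$ for some $\lambda>1$. This subsolution has aggregate $\lambda y>y$, a contradiction.

2. By EC, the closed set $S$ lies in $\prod_i[0,\bar x_i]$. So $S$ is compact and $x_N$ has a maximiser on it. If $S\neq\{\mathbf{0}\}$, this maximiser is nonzero and part 1 applies. The converse holds because solutions belong to $S$. □

The central result of [10] now follows.

**Theorem 2.3** *Suppose LFH′ holds and some $k\in N$ is of type $I^+$. Suppose further that EC holds or that every $i\in N$ is of type $II^-$.*

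1. *AVI has a nonzero solution, and its solution set is compact.*
2. *If RA also holds, then AVI has exactly one nonzero solution.* ◇

**Proof** 1. If $t_i(0,y)<0$ for $y\ge\bar x_i>0$, then LFH′ gives $t_i(x,y)<0$ for $\bar x_i\le x\le y$. So EC holds in both cases.

Fix $\delta>0$ with $t_k(y,y)>0$ for $0<y\le\delta$. The vector with $k$-th coordinate $\delta$ and all other coordinates zero belongs to $S$. By Theorem 2.2, there is a nonzero solution.

By LFH′, $t_k(x,y)>0$ for all $(x,y)\in\Delta^+$ with $y\le\delta$. So the set of nonzero solutions is

$$\{\mathbf{x}\in S\mid x_N\ge\delta,\ \ t_i(x_i,x_N)\le0\ \ (i\in N)\},$$

a closed subset of the compact set $S$. Adding the point $\mathbf{0}$, if it is a solution, preserves compactness.

2. Combine part 1 with Theorem 2.1. □

The next theorem covers the case where all indices are of type $I^-$. Let

$$\tilde N:=\{i\in N\mid t_i(0,y)>0\text{ for some }y>0\}.$$

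**Theorem 2.4** *Suppose LFH′, RA and EC hold and every $i\in N$ is of type $I^-$.*

1. *For $i\in\tilde N$ and all small $y>0$, the function $t_i(\cdot,y)$ has exactly one zero $\xi_i(y)$, and $0<\xi_i(y)<y$.*
2. *For $i\in\tilde N$, the limit $\bar s_i:=\lim_{y\downarrow0}\xi_i(y)/y$ exists and lies in $]0,1]$.*
3. *If $\sum_{i\in\tilde N}\bar s_i>1$, then AVI has exactly one nonzero solution. Otherwise it has no nonzero solution.* ◇

**Proof** 1. Take $y_0>0$ with $t_i(0,y_0)>0$. By continuity, $t_i(\mu y_0,y_0)>0$ for some $\mu\in\,]0,1[$. By RA and type $I^-$, we have $t_i(\mu y,y)>0>t_i(y,y)$ for all small $y$. So $t_i(\cdot,y)$ has a zero in $]\mu y,y[$, and by LFH′ it has no other.

2. Let $y<y'$ be small. If $\xi_i(y)/y\le\xi_i(y')/y'$, then $\xi_i(y)<\xi_i(y')$, and Lemma 2.1 gives $t_i(\xi_i(y'),y')<0$, which is false. So $\xi_i(y)/y$ is strictly decreasing in $y$, with values in $]0,1[$. Hence the limit exists and $0<\xi_i(y)/y<\bar s_i\le1$.

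3. Suppose $\sum_{i\in\tilde N}\bar s_i>1$. Fix a small $y$ with $\sigma:=\sum_{i\in\tilde N}\xi_i(y)/y>1$. Put $x_i:=\xi_i(y)/\sigma$ for $i\in\tilde N$ and $x_i:=0$ otherwise. Then $x_N=y>0$, and $\mathbf{x}\in S$ by LFH′. Theorems 2.1 and 2.2 give exactly one nonzero solution.

Conversely, let $\mathbf{e}$ be a nonzero solution and fix a small $y<e_N$. If $e_i>0$, then $t_i(e_i,e_N)=0$, so $i\in\tilde N$ by LFH′. Moreover $e_i/e_N<\xi_i(y)/y$, since otherwise Lemma 2.1 would give $t_i(e_i,e_N)<0$. Summing over these $i$ yields $1<\sum_{i\in\tilde N}\bar s_i$. □

The value $\bar s_i=1$ does occur, see Sect. 4.3. The proof of [10, Theorem 4.3(2)] also gives the range $]0,1]$, and that statement has to be read accordingly.

## 3 Maximisation Technique; with Differentiability Assumptions

### 3.1 Setting and Assumptions

In this section each $t_i$ is in addition partially differentiable on $\Delta^+$, with one-sided derivatives at the boundary. We consider the following assumptions, again for all $i\in N$.

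- **DIFF.** $D_1t_i$ and $D_2t_i$ are continuous on $\Delta^+$.
- **LFH.** $D_1t_i(x,y)<0$ at each zero $(x,y)\in\Delta^+$ of $t_i$.
- **DIR.** $(xD_1+yD_2)t_i(x,y)<0$ at each zero $(x,y)\in\Delta^+$ of $t_i$ with $x>0$.

They serve only to verify the assumptions of Sect. 2.3. The next lemma is known [10, Sect. 4.2], and we prove it for completeness.

**Lemma 3.1** *LFH implies LFH′. DIFF and DIR together imply RA.* ◇

**Proof** A continuous function $g$ on an interval with a negative derivative at each zero has the AMSCFA-property. To see this, let $w$ be a zero and suppose $g(v)\ge0$ for some $v>w$. As $g$ is negative just to the right of $w$, there is a least zero $w'\in\,]w,v]$, and $g<0$ on $]w,w'[$. Then $g'(w')\ge0$, a contradiction. Applying this to $u\mapsto-g(-u)$ deals with the points to the left of $w$. The first statement follows.

For the second, fix $\mu\in\,]0,1]$ and put $g(\lambda):=t_i(\mu\lambda,\lambda)$. For $0<u<v$, the segments from $(\mu u,u)$ to $(\mu u,v)$ and from $(\mu u,v)$ to $(\mu v,v)$ lie in $\Delta^+$. The mean value theorem gives points $P$ and $Q$ on them with

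$$\frac{g(v)-g(u)}{v-u}=D_2t_i(P)+\mu D_1t_i(Q).$$

Letting either of $u,v$ tend to the other and using DIFF, we get $g'(\lambda)=(\mu D_1+D_2)t_i(\mu\lambda,\lambda)$. By DIR, this is negative at each zero of $g$. □

### 3.2 Semi-uniqueness, Existence and Uniqueness

**Theorem 3.1** *Suppose LFH holds.*

1. *If DIFF and DIR hold, then AVI has at most one nonzero solution.*
2. *Suppose some index is of type $I^+$, and EC holds or every index is of type $II^-$. Then AVI has a nonzero solution and a compact solution set. If DIFF and DIR also hold, then the nonzero solution is unique.*
3. *If DIFF, DIR and EC hold and every index is of type $I^-$, then the three conclusions of Theorem 2.4 hold.* ◇

**Proof** Combine Lemma 3.1 with Theorems 2.1, 2.3 and 2.4, respectively. □

## 4 Variational Inequalities and Nash Equilibria

### 4.1 Setting

Let $\Gamma$ be a game with player set $N$, strategy sets $\mathbb{R}_+$ and payoff functions $f_i$. It is *sum-aggregative* if $f_i(\mathbf{x})=\tilde f_i^{(x_N-x_i)}(x_i)$ for functions $\tilde f_i^{(z)}:\mathbb{R}_+\to\mathbb{R}$ $(z\ge0)$. Such a game is *almost smooth* if, for each $i$,

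- $\tilde f_i^{(z)}$ is differentiable at every $x\ge0$ with $x+z>0$;
- $(\tilde f_i^{(0)})'(0)$ exists in $\mathbb{R}\cup\{+\infty\}$.

The *marginal reductions* are then given by

$$t_i(x,y):=(\tilde f_i^{(y-x)})'(x)\qquad((x,y)\in\Delta^+).$$

The value assigned to $t_i(0,0)$ plays no role below. From now on AVI refers to these $t_i$.

Payoffs may be discontinuous at the origin. However, the difference quotients of $\tilde f_i^{(z)}$ at $0$ are bounded below near $0$, so

$$\tilde f_i^{(z)}(0)\le\liminf_{x\downarrow0}\tilde f_i^{(z)}(x)\qquad(z\ge0). \tag{5}$$

### 4.2 Sum-aggregative Games

**Theorem 4.1** *Let $\Gamma$ be an almost smooth sum-aggregative game whose marginal reductions are continuous on $\Delta^+$. Suppose LFH′ and RA hold, which is the case if DIFF, LFH and DIR hold.*

1. *A profile $\mathbf{e}\ne\mathbf{0}$ is a Nash equilibrium if and only if it solves AVI.*
2. *Suppose some player is of type $I^+$, and EC holds or every player is of type $II^-$. Then $\Gamma$ has exactly one Nash equilibrium, and it is nonzero.* ◇

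**Proof** The claim about DIFF, LFH and DIR is Lemma 3.1.

1. A nonzero Nash equilibrium satisfies the first order conditions, which are (3).

Conversely, let $\mathbf{e}\neq\mathbf{0}$ satisfy (3). Fix $i$ and put $z:=e_N-e_i$ and $\phi:=\tilde f_i^{(z)}$. On the set of $x\geq 0$ with $x+z>0$, which contains $e_i$, we have $\phi'(x)=t_i(x,x+z)$, and both $x+z$ and $x/(x+z)$ are non-decreasing. So for $x<x'$ in this set, Lemma 2.1 gives

$$\phi'(x)\le0\ \Rightarrow\ \phi'(x')<0.$$

With (3) it follows that $\phi'<0$ on $]e_i,+\infty[$ and $\phi'>0$ on $]0,e_i[$. Hence $\phi(x)\le\phi(e_i)$ for all $x>0$, and by (5) also for $x=0$. Thus $e_i$ is a best reply.

2. By part 1 and Theorem 2.3, there is exactly one nonzero Nash equilibrium. If $k$ is of type $I^+$, then $\tilde f_k^{(0)}$ is strictly increasing on some $]0,\delta]$. By (5), $\tilde f_k^{(0)}(0)<\tilde f_k^{(0)}(\delta)$, so $\mathbf{0}$ is not a Nash equilibrium. □

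This contains [10, Theorem 5.1]. Assumptions (a)–(d) there are continuity with DIFF, LFH, DIR and EC, and (f) says that every player is of type $II^-$. We have not used Assumption (e), which requires $t_i(0,0)>0$ for $i\in\tilde N$.

### 4.3 Application to Cournot Equilibria

Consider the game from [8] that is treated in [10, Sect. 5.4]. Here $f_i(\mathbf{x})=x_i/x_N-c_i(x_i)$, with $0/0:=0$, where $c_i$ is twice continuously differentiable, $c_i'>0$ and $c_i''>0$. As $(\tilde f_i^{(0)})'(0)=+\infty$, the game is almost smooth and $\mathbf{0}$ is not an equilibrium. On $\Delta^+$,

$$t_i(x,y)=\frac{y-x}{y^2}-c_i'(x).$$

This is strictly decreasing in $x$ and along each ray $x=\mu y$ with $\mu\in\,]0,1]$. It is negative for $x\ge1/c_i'(0)$. So LFH′, RA and EC hold. As $n\ge2$, the vector $(\epsilon,\dots,\epsilon)$ is a subsolution for small $\epsilon>0$. By Theorems 2.1, 2.2 and 4.1(1), the game has exactly one equilibrium.

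The limits of Theorem 2.4 were not needed for this. They all equal $1$, since $\xi_i(y)/y=1-y\,c_i'(\xi_i(y))$.

## 5 Conclusions

Under LFH′ and RA, the nonzero solutions of AVI are exactly the nonzero maximisers of the aggregate on the set of subsolutions, and there is at most one. This separates the roles of the assumptions in [10]. The boundary assumptions provide a nonzero maximiser, and LFH′ makes it a solution. Adding RA gives one comparison lemma, which yields both uniqueness and the best reply property in almost smooth sum-aggregative games.

## References

1. Corchón, L.C.: Theories of Imperfectly Competitive Markets. Lecture Notes in Economics and Mathematical Systems, vol. 442. Springer, Berlin (1996)
2. Cornes, R., Hartley, R.: The Geometry of Aggregative Games. Economics Discussion Paper EDP-0514, The University of Manchester (2005)
3. Cornes, R., Hartley, R.: Well-Behaved Aggregative Games. Discussion paper, The University of Manchester (2011)
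4. Cottle, R.W., Veinott, A.F., Jr.: Polyhedral sets having a least element. Math. Program. **3**, 238–249 (1972)
5. Itaya, J.I., von Mouche, P.H.M.: Equilibrium uniqueness in aggregative games: very practical conditions. Optim. Lett. **16**, 2033–2058 (2022)
6. Selten, R.: Preispolitik der Mehrproduktunternehmung in der Statischen Theorie. Springer, Berlin (1970)
7. Szidarovszky, F.: On the oligopol game. Technical Report 1970-1, Karl Marx University of Economics, Budapest (1970)
8. Szidarovszky, F., Okuguchi, K.: On the existence and uniqueness of pure Nash equilibrium in rent-seeking games. Games Econ. Behav. **18**, 135–140 (1997)
9. Tamir, A.: Minimality and complementarity properties associated with Z-functions and M-functions. Math. Program. **7**, 17–31 (1974)
10. von Mouche, P.H.M., Szidarovszky, F.: Aggregative variational inequalities. J. Optim. Theory Appl. **196** (2023)
11. Wielandt, H.: Unzerlegbare, nicht negative Matrizen. Math. Z. **52**, 642–648 (1950)
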